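# Neyman–Pearson Transfer under $K$ Unknown Null Shifts from $O(\log K)$ Target Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning in Neyman–Pearson classification when the Type-I error must be controlled on $K$ target null populations. Each null has up to $N$ candidate sources, related to it in unknown ways, and the alternative is shifted as well. An oracle knowing these relations would choose a source and a source level for every null and train on source data alone. We show that these choices can be learned at logarithmic cost.

For any hypothesis class and any bounded loss, our procedure matches the Type-II guarantee of the oracle without target samples from the alternative. With $n$ target null observations, it exceeds each level $\alpha$ by $O(\sqrt{\alpha\Delta/n}+\Delta/n)$. Here $\Delta=\log(Nn_S)\log(2K/\delta)$, $n_S$ is the source sample size, and $\delta$ is the confidence parameter. Earlier bounds grow with the complexity of the class, or have $\Delta$ linear in $K$. We prove that $\Delta$ must be at least of order $\log(KN/\delta)$. For convex problems with one source per null, a second procedure returns a deterministic classifier with the same guarantee up to logarithmic factors, using $\tilde O(n)$ convex programs.

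## 1 Introduction

A detector for disease, intrusions or extreme weather is usually required to keep its false alarm rate below a fixed level. Neyman–Pearson (NP) classification formalizes this by minimizing the Type-II error under a Type-I constraint (Cannon et al., 2002; Scott and Nowak, 2005). In deployment the constraint often has to hold separately at many sites or in many subgroups. Data from these *target* populations are scarce, while related *source* data are plentiful.

Kalan, Deng, Neugut and Kpotufe (2025) identified the main obstacle to transfer when the null shifts: the learner does not know which source level corresponds to the target level $\alpha$. They treat one null and one source, and estimate the level by intersecting uniform confidence sets. Their sample size condition and their shift-free Type-I bound involve the complexity of the whole class. Moreover, their source-side Type-II bound compares with a classifier of source Type-I error at most $\alpha$. It therefore keeps a bias when the target optimum lies at a higher source level.

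We ask how much target data is really needed to learn the correspondence. With one null, one can solve the source problem on a grid of $m$ levels and validate the solutions. With $K$ nulls and $N$ candidate sources for each, the grid has $(Nm)^K$ points. Changing one level changes the classifier, and with it every other error. Validation then costs $K\log(Nm)$ samples, and it does overfit with fewer than about $K/2$.

We show that $\log K\cdot\log(Nm)$ samples suffice at fixed accuracy. The procedure competes with every choice of sources and levels, and its Type-I guarantee holds under arbitrary shifts. It needs no convexity, smoothness or strict feasibility. The result follows from a general principle: if each constraint is certified by an unknown member of its own small family of sets, then the description lengths of the families enter through their *maximum* rather than their sum.

## 2 Related Work

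Rigollet and Tong (2011) analyzed NP classification with convex losses. Tong, Feng and Li (2018) obtained class-free Type-I control by calibrating one threshold, and Tian and Feng (2021) treated several constrained classes without shift. Transfer with a common null was studied by Kalan and Kpotufe (2024) and by Kalan, Neugut and Kpotufe (2025). The closest work is Kalan et al. (2025), by which we always mean the four-author paper above. We use its Type-I transfer modulus, which builds on Hanneke and Kpotufe (2019, 2024).

Cotter et al. (2019) train on one sample and enforce $K$ constraints on another. Both samples come from one distribution, and their proxy losses must upper bound the true ones. Their covering bound is free of the class and has order $\sqrt{K\log(1/\epsilon)/n}$. Calibration over a grid by multiple testing or non-monotone risk control pays the logarithm of the grid size (Angelopoulos et al., 2021; Aldirawi et al., 2026), which here is $K\log(Nm)$. Jiang et al. (2020) optimize a single metric that is an unknown smooth monotone function of several surrogates, and obtain stationary points.

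Our main procedure follows the regularized leader with entropies of marginals, as in Component Hedge (Koolen et al., 2010). Coupled tasks also appear in Lugosi et al. (2009). Those works bound the regret of one aggregate loss, whereas we must control each coordinate. Our second procedure combines analytic-center cuts (Goffin and Vial, 2002) with the reweighting of violated constraints (Clarkson, 1995). To our knowledge, the way we couple the weights to the regularizer is new, as are the resulting bounds.

## 3 Setup

Let $\mathcal H$ be a class of classifiers. The learner observes i.i.d. target data $Z_1,\dots,Z_n$, distributed as $Z$. For $k\in[K]$, the $k$-th Type-I error is
$$R_k(h)=\mathbb E\,\ell_k(h,Z),\qquad \ell_k\in[0,1],$$
and its prescribed level is $\alpha_k\in(0,1]$. Two cases are typical.

* *Separate populations or classes.* $Z$ contains one draw from each null, and $\ell_k$ is the 0–1 loss or a rescaled surrogate loss on the $k$-th draw.
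* *Overlapping groups.* $Z$ is a single null draw, and $\ell_k=\alpha+\mathbf 1\{Z\in G_k\}(\ell(h,Z)-\alpha)$. Then $R_k\le\alpha$ says that the false alarm rate within $G_k$ is at most $\alpha$.

Null $k$ has $N$ candidate sources, with Type-I errors $S_{k,1},\dots,S_{k,N}$. We write $\beta_T$ and $\beta_S$ for the target and source Type-II errors. All errors take values in $[0,1]$. A *randomized classifier* is a distribution on $\mathcal H$, and its errors are the averaged errors. Throughout, $\delta\in(0,1/2]$.

**Assumption 1 (Source estimates).** The learner has $[0,1]$-valued estimates $\hat S_{k,i}$ and $\hat\beta_S$, independent of $Z_1,\dots,Z_n$. With probability at least $1-\delta$, for all $h,k,i$,
$$|\hat S_{k,i}(h)-S_{k,i}(h)|\le\eta_{k,i},\qquad |\hat\beta_S(h)-\beta_S(h)|\le\eta_\beta .$$
It also has an integer $m\ge8$ such that $1/m$ is at most each of these tolerances.

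For example, suppose each source has $n_S\ge 8$ samples and the loss classes have Rademacher complexity at most $B/\sqrt{n_S}$. Then the tolerances can be taken of order $(B+\sqrt{\log(2KN/\delta)})/\sqrt{n_S}$, with $m=n_S$. The procedures use $m$ but not the tolerances.

**Definition 1 (Transfer moduli).**
$$\phi_{k,i}(a)=\sup\{R_k(h):h\in\mathcal H,\ S_{k,i}(h)\le a\},\qquad \phi_\beta(b)=\sup\{\beta_T(h):h\in\mathcal H,\ \beta_S(h)\le b\}.$$

**Definition 2 (Oracle benchmark).** A classifier $h\in\mathcal H$ is *certified* if for every $k$ there is an $i$ with $\phi_{k,i}(S_{k,i}(h)+3\eta_{k,i})\le\alpha_k$. The benchmark is
$$\beta^\star=\inf\{\phi_\beta(\beta_S(h)+3\eta_\beta):h\text{ certified}\}.$$

An oracle knowing the moduli would pick, for each $k$, a source $i$ and a level $a_k$ with $\phi_{k,i}(a_k)\le\alpha_k$. It would then minimize the source Type-II error at these levels. Up to the factor in front of the tolerances, $\beta^\star$ is the best guarantee this yields.

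A density ratio bounded by $C$ gives $\phi_{k,i}(a)\le Ca$, and total variation distance $d$ gives $\phi_{k,i}(a)\le a+d$. The oracle thus includes the corresponding distributionally robust methods, with every radius tuned in hindsight.

## 4 Adaptive transfer learning procedure

For each $k$, list the $J=Nm$ *regions*
$$\{h:\hat S_{k,i}(h)\le j/m\},\qquad (i,j)\in[N]\times[m],$$
as $A_{k,1},\dots,A_{k,J}$. A region $A_{k,j}$ is *safe* if $R_k(h)\le\alpha_k$ for all $h\in A_{k,j}$. The learner does not know which regions are safe.

For $v\in[m]$, let $\mathcal H_v=\{h:\hat\beta_S(h)\le v/m\}$ and
$$F_v=\{a\in[J]^K:\ \mathcal H_v\cap A_{1,a_1}\cap\dots\cap A_{K,a_K}\ne\emptyset\}.$$
For each $a\in F_v$, fix a classifier $h_a$ in this intersection. A distribution $\pi$ on $F_v$ is then a randomized classifier. Write $\pi^k$ for the law of $a_k$ under $\pi$.

Let $\mathrm{Ent}$ denote Shannon entropy, and put
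$$L=\log J,\qquad \Delta=L\log\frac{2K}{\delta},\qquad G(\rho)=L+\mathrm{Ent}(\rho)\in[L,2L],$$
$$\gamma_k=\min\Big\{\frac1{30},\ \frac13\sqrt{\frac{\Delta}{n\alpha_k}}\Big\},\qquad \lambda_k=\frac{\gamma_k}{L}.$$

> **Procedure 1.** For each $v$ with $F_v\neq\emptyset$, perform the following run. All runs use the same target data.
>
> Start with $w_{1,k}=1$ and $Y_{1,k}=0\in\mathbb R^J$. For $t=1,\dots,n$:
>
> 1. Let $\pi_t$ be the minimizer of least Euclidean norm, over distributions on $F_v$, of
> $$\Psi_t(\pi)=\sum_{k=1}^K\Big[\langle\pi^k,Y_{t,k}\rangle-w_{t,k}\,G(\pi^k)\Big].$$
> 2. With $g_{t,k}(a)=\ell_k(h_a,Z_t)-\alpha_k$, compute
> $$\bar g_{t,k}=\mathbb E_{\pi_t}g_{t,k},\qquad V_{t,k}=\mathbb E_{\pi_t}g_{t,k}^2,\qquad y_{t,k}(j)=\mathbb E_{\pi_t}[g_{t,k}\mid a_k=j].$$
> Set $y_{t,k}(j)=0$ if $\pi_t^k(j)=0$.
> 3. With $\xi_{t,k}=\lambda_k\bar g_{t,k}-12\lambda_k^2LV_{t,k}$, update
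> $$Y_{t+1,k}=Y_{t,k}+\lambda_kw_{t,k}G(\pi_t^k)\,y_{t,k},\qquad w_{t+1,k}=w_{t,k}(1+\xi_{t,k}).$$
>
> Accept $v$ if $\sum_kw_{n+1,k}\le2K/\delta$. Return $\hat h=\frac1n\sum_t\pi_t$ from the smallest accepted $v$, if there is one.

If $F_v$ were a product set, each constraint could run its own exponential weights over its $J$ regions. But the constraints compete for one Type-II budget, so their preferred marginals need not be compatible. Step 1 resolves the conflict in favor of the constraints with large $w_k$, which are those violated most so far.

Changing these weights would normally spoil the regret analysis, because it changes the regularizer. The factor $G(\pi_t^k)$ in Step 3 is chosen so that the two updates cancel to first order.

## 5 Main Results

### 5.1 Generalization Error Bounds

Define
$$\epsilon_k=36\sqrt{\frac{\alpha_k\Delta}{n}}+\frac{180\Delta}{n}.$$

**Theorem 1.** *Under Assumption 1, with $\Delta=\log(Nm)\log(2K/\delta)$, the following hold with probability at least $1-3\delta$.*

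1. *Any rule returned by Procedure 1 satisfies $R_k(\hat h)\le\alpha_k+\epsilon_k$ for all $k\in[K]$.*
2. *If a certified classifier exists, then a rule is returned and $\beta_T(\hat h)\le\beta^\star$.*

The complexity of $\mathcal H$ enters only through the source tolerances, and $K$ may be exponentially large in $n$. For $K=1$ a bound of this kind also follows by validating the $Nm$ source solutions. The main content is the dependence on $K$, which comes from the following general statement.

**Theorem 2.** *Let $A_{k,j}$, for $k\in[K]$ and $j\in[J]$, and $\mathcal H_1\subseteq\dots\subseteq\mathcal H_m$ be arbitrary subsets of $\mathcal H$, chosen independently of the target data. Assume $J\ge\max\{8,m\}$. Let $v^\star$ be the least $v$ such that some $h\in\mathcal H_v$ lies in a safe region for every $k$.*

*With probability at least $1-2\delta$, any rule returned by Procedure 1 satisfies $R_k(\hat h)\le\alpha_k+\epsilon_k$ for all $k$. On the same event, if $v^\star$ exists, then a rule supported on $\mathcal H_{v^\star}$ is returned.*

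For instance, the regions may be cells cut out by $r$ source errors jointly, at the cost $\log J=O(r\log(Nm))$. This covers target nulls that are unknown mixtures of $r$ sources.

**Remark 1 (Exact control).** If $\epsilon_k<\alpha_k$, running at the levels $\alpha_k-\epsilon_k$ gives $R_k(\hat h)\le\alpha_k$ for all $k$. The benchmark is then taken at the reduced levels. This requires only $n\gtrsim\Delta/\min_k\alpha_k$.

**Remark 2 (No negative transfer).** Half of the target null sample can be listed as one more source for each null. Its modulus satisfies $\phi(a)\le a$, so each constraint separately falls back on its own data when its other sources are useless.

Suppose target samples from the alternative are also available. Run the procedure a second time, with half of them in place of the source alternative. Call the two outputs $\hat h_S$ and $\hat h_T$, and estimate their Type-II errors to accuracy $\epsilon'$ on the other half. Keep $\hat h_S$ unless its estimate is larger by more than $2\epsilon'$. The resulting Type-II error is at most $\min\{\beta_T(\hat h_S),\beta_T(\hat h_T)+4\epsilon'\}$.

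Finally, raise each level by three times the tolerance of the target half-sample. Every target-feasible classifier is then certified, including the pivot of Kalan et al. (2025), and their Type-II bound is recovered up to constants. We do not recover their source-dependent Type-I bound, which can fall below $n^{-1/2}$.

**Remark 3 (An example).** Let $\mathcal H$ consist of halfspaces. Suppose each population is spherically symmetric about the same center in both domains, with different and unknown radial laws. Assume the one-dimensional marginals are continuous with full support.

Each error is then a continuous increasing function of the signed distance from a center to the boundary, so each target error is a continuous increasing function of its source error. As the source tolerances vanish, $\beta^\star$ converges to at most the infimum of $\beta_T$ over strictly target-feasible halfspaces. The Type-I slack does not depend on the dimension. Appendix A gives rates in terms of transfer exponents.

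**Remark 4 (Validating a grid overfits).** Let $K$ be odd and $\mathcal X=\{2,\dots,K\}\cup\{\circ,\bullet\}$. Null 1 is uniform on $\{2,\dots,K\}$ in both domains. For $k\ge2$, the source null is the point mass at $k$ and the target null is the point mass at $\circ$. The alternative is the point mass at $\bullet$.

Let $\mathcal H$ contain the zero classifier and the indicators of $A\cup\{\bullet\}$, for $A\subset\{2,\dots,K\}$ of size $(K-1)/2$. Each indicator solves the source problem at some vector of levels. If $n\le(K-1)/2$, one of them has no empirical target error at all, although its true Type-I error is $1/2$.

### 5.2 Lower Bound

**Theorem 3.** *Let $\alpha,\delta\le1/8$ and $0<\epsilon\le\alpha/2$. Take the 0–1 loss and $\alpha_k=\alpha$. Give the learner the source distributions, so that all tolerances are zero, and also the target alternative. Allow it to return any randomized decision rule.*

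*Suppose that, for every finite $\mathcal H$ and every instance with a certified classifier, it achieves*
$$\max_kR_k(\hat h)\le\alpha+\epsilon\quad\text{and}\quad\beta_T(\hat h)\le\beta^\star+\epsilon$$
*with probability at least $1-\delta$. Then $n\ge c\,\alpha\log(KN/\delta)/\epsilon^2$ for a universal $c>0$.*

Theorem 1 needs $n=O(\alpha\log(Nm)\log(2K/\delta)/\epsilon^2)$. Its dependence on each of $\alpha,\epsilon,K,N$ and $\delta$ separately is therefore optimal. With one source per null, the gap is the single factor $\log m$. We do not know whether the product of the two logarithms can be replaced by their sum.

### 5.3 Computational Guarantee

Procedure 1 optimizes over $F_v$, which can be exponentially large. For convex problems we give an efficient alternative. Let $N=1$ and write $\hat S_k=\hat S_{k,1}$.

**Assumption 2 (Convexity).** The class $\mathcal H$ is convex, and so are the functions $\ell_k(\cdot,z)$, $\hat S_k$ and $\hat\beta_S$.

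This covers convex surrogate losses over a convex class, as in Kalan et al. (2025). The moduli remain arbitrary.

Let $b=\lceil\frac12\log(4Kmn/\delta)\rceil$ and assume $n\ge b$. Let $D\ge 0$ be the largest integer with $b2^D(D+1)\le n$, and put
$$T=2^D,\qquad\kappa=\frac{\log2}{2(D+1)\log(2m)}.$$
A *window* is a dyadic subinterval of $\{1,\dots,T\}$. Each window $I$ receives its own block of $b|I|$ target observations. For $u\le 2$ coordinatewise, define
$$B(h;u,w)=\sum_kw_k\log\frac{2}{u_k-\hat S_k(h)},\qquad\Gamma(u,w)=\inf_{h\in\mathcal H_v}B(h;u,w),$$
where $B=\infty$ if some denominator is nonpositive. Each term of $B$ is nonnegative and convex in $h$.

> **Procedure 2.** A run at level $v$ starts with $u_k=2$ and $w_k=1$. For $t=1,\dots,T$:
>
> 1. Reject if $\Gamma(u,w)=\infty$. Otherwise find $h_t\in\mathcal H_v$ with $B(h_t;u,w)\le\Gamma(u,w)+1/T$.
> 2. Process the windows $I$ ending at $t$, shortest first. Let $\bar h_I$ be the average of the $h_s$ with $s\in I$. Consider each $k$ that has not been cut at a window inside $I$. If the average of $\ell_k(\bar h_I,\cdot)$ on the block of $I$ exceeds $\alpha_k+|I|^{-1/2}$, then *cut* $k$ at $I$:
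> $$u_k\leftarrow\hat S_k(\bar h_I),\qquad w_k\leftarrow(1+\kappa)w_k .$$
> After each window, reject if $\sum_kw_k>4K$.
>
> A run that is not rejected outputs $\bar h_{\{1,\dots,T\}}$.
>
> Run $v=m$ first, and stop without output if it is rejected. Otherwise bisect between a rejected level (initially $0$) and an accepted level until they are adjacent. Return the output at the accepted level.

**Theorem 4.** *Let $N=1$ and let Assumptions 1 and 2 hold. Procedure 2 solves at most $n(1+\lceil\log_2m\rceil)$ convex programs, each to accuracy $1/T\geq 1/n$. With probability at least $1-2\delta$, any returned $\hat h\in\mathcal H$ satisfies*
$$R_k(\hat h)\le\alpha_k+c\log(2n)\log\frac{4Kmn}{\delta}\sqrt{\frac{\log m}{n}}\qquad\text{for all }k,$$
*where $c$ is universal. On the same event, if a certified classifier exists, then a classifier is returned and $\beta_T(\hat h)\le\beta^\star$.*

Whether a deterministic output can achieve such a bound without convexity is left open.

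## A Theorem 1 in Terms of Transfer Exponents

Let $h^*$ minimize $\beta_T$ over $\mathcal H$ subject to $R_k\le\alpha_k$ for all $k$. Suppose there are unknown sources $i_k$ and constants $C,\rho,\rho_k>0$ such that, for all $h\in\mathcal H$,
$$R_k(h)-R_k(h^*)\le C[S_{k,i_k}(h)-S_{k,i_k}(h^*)]_+^{1/\rho_k},\qquad \beta_T(h)-\beta_T(h^*)\le C[\beta_S(h)-\beta_S(h^*)]_+^{1/\rho}.$$
No relation between $S_{k,i_k}(h^*)$ and $\alpha_k$ is assumed. Let $\eta_0=\max_k\eta_{k,i_k}$.

**Corollary 1.** *Under Assumption 1, each of the following holds with probability at least $1-3\delta$.*

1. *Suppose $C(3\eta_0)^{1/\rho_k}\le\epsilon_k$ for all $k$. Procedure 1, run at the levels $\min\{1,\alpha_k+\epsilon_k\}$, gives*
$$R_k(\hat h)\le\alpha_k+5\epsilon_k,\qquad\beta_T(\hat h)-\beta_T(h^*)\le C(3\eta_\beta)^{1/\rho}.$$
2. *Suppose $\mathcal H$ and the source errors are convex. Suppose also that some $h_0\in\mathcal H$ has $S_{k,i_k}(h_0)\le S_{k,i_k}(h^*)-\sigma$ for all $k$, where $\sigma\ge3\eta_0$. Procedure 1, run at the levels $\alpha_k$, gives*
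$$R_k(\hat h)\le\alpha_k+\epsilon_k,\qquad\beta_T(\hat h)-\beta_T(h^*)\le C(3\eta_\beta+3\eta_0/\sigma)^{1/\rho}.$$

*Proof.* In the first case $h^*$ is certified at the raised levels. The slack at these levels is at most $\epsilon_k+36\sqrt{\epsilon_k\Delta/n}\le4\epsilon_k$, because $\Delta/n\le\epsilon_k/180$.

In the second case put $\theta=3\eta_0/\sigma$ and $h=(1-\theta)h^*+\theta h_0$. Then $S_{k,i_k}(h)+3\eta_0\le S_{k,i_k}(h^*)$, so $h$ is certified. Also $\beta_S(h)\le\beta_S(h^*)+\theta$. Apply Theorem 1 in both cases. ∎

Neither Type-II bound contains a bias term or depends on the target sample size.

## B Proofs of Theorems 1 and 2

We need two lemmas. The first is the classical Lipschitz bound for entropy in square-root coordinates (compare Hayden et al., 2006). The second expresses the first-order cancellation. In both, $J\ge8$, so $L\ge2$.

**Lemma 1.** *For distributions $\rho,\rho'$ on $[J]$,*
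$$|\mathrm{Ent}(\rho')-\mathrm{Ent}(\rho)|\le\sqrt8\,L\sqrt{\mathrm{KL}(\rho'\|\rho)}.$$

*Proof.* Consider $f(x)=-\sum_jx_j^2\log x_j^2$ on the nonnegative part of the Euclidean unit ball, which is convex. With $u_j=x_j^2$,
$$\|\nabla f(x)\|^2=4\sum_ju_j(1+\log u_j)^2.$$
If $u_j\ge1/J$, then $|1+\log u_j|\le L$, so these terms sum to at most $L^2$. If $u_j<1/J$, the term is at most $u_j\log^2u_j\le L^2/J$, since $u\log^2u$ increases on $(0,e^{-2}]$. Hence $\|\nabla f\|^2\le8L^2$. Finally, $\|\sqrt{\rho'}-\sqrt\rho\|_2^2\le\mathrm{KL}(\rho'\|\rho)$. ∎

**Lemma 2.** *Let $\rho'\ll\rho$ be distributions on $[J]$ and let $y\in[-1,1]^J$. Let $\bar g=\langle\rho,y\rangle$, $V\ge\langle\rho,y^2\rangle$ and $0<\lambda\le1/(4L)$. Then*
$$\mathrm{KL}(\rho'\|\rho)+\lambda G(\rho)\langle\rho',y\rangle\ \ge\ (\lambda\bar g-12\lambda^2LV)\,G(\rho').$$

*Proof.* Put $s=\lambda G(\rho)\le2\lambda L\le1/2$, and abbreviate $\mathrm{KL}=\mathrm{KL}(\rho'\|\rho)$. The Gibbs variational inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
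$$\mathrm{KL}+2s\langle\rho',y\rangle\ge-\log\langle\rho,e^{-2sy}\rangle\ge2s\bar g-4s^2V .$$
Therefore
$$\tfrac12\mathrm{KL}+s\langle\rho',y\rangle\ge\lambda\bar g\,G(\rho)-8\lambda^2L^2V.\tag{1}$$
Since $|\bar g|\le\sqrt V$, Lemma 1 gives
$$\lambda\bar g\,\big(G(\rho')-G(\rho)\big)\le\sqrt8\,\lambda L\sqrt{V\cdot\mathrm{KL}}\le\tfrac12\mathrm{KL}+4\lambda^2L^2V.\tag{2}$$
Adding (1) and (2) yields
$$\mathrm{KL}+s\langle\rho',y\rangle\ge\lambda\bar g\,G(\rho')-12\lambda^2L^2V.$$
The claim follows because $G(\rho')\ge L$. ∎

**Proof of Theorem 2.** Condition on the sets $A_{k,j}$ and $\mathcal H_v$. We have $\bar g_{t,k}^2\le V_{t,k}\le1$, $\gamma_k\le1/30$ and $\lambda_k\le1/60$. Hence
$$|\xi_{t,k}|\le\lambda_k\sqrt{V_{t,k}}\,(1+12\gamma_k)\le1.4\,\lambda_k\sqrt{V_{t,k}}\le\tfrac12.\tag{3}$$
In particular all weights stay positive, and each $\Psi_t$ is convex.

*Step 1: the minimum of $\Psi_t$ never decreases.* Fix a run and a distribution $\pi$ on $F_v$. Every marginal satisfies $\pi^k\ll\pi_t^k$. Otherwise the derivative of $\Psi_t$ at $\pi_t$ in the direction of $\pi$ would be $-\infty$, contradicting optimality.

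This derivative is therefore finite and nonnegative. The Bregman divergence of $-\mathrm{Ent}$ is $\mathrm{KL}$, so
$$\Psi_t(\pi)\ge\Psi_t(\pi_t)+\sum_kw_{t,k}\,\mathrm{KL}(\pi^k\|\pi_t^k).$$
By the update rule,
$$\Psi_{t+1}(\pi)=\Psi_t(\pi)+\sum_kw_{t,k}\Big[\lambda_kG(\pi_t^k)\langle\pi^k,y_{t,k}\rangle-\xi_{t,k}G(\pi^k)\Big].$$
We have $\langle\pi_t^k,y_{t,k}\rangle=\bar g_{t,k}$, and Jensen's inequality gives $\langle\pi_t^k,y_{t,k}^2\rangle\le V_{t,k}$. Lemma 2, applied to each $k$, now shows that $\Psi_{t+1}(\pi)\ge\Psi_t(\pi_t)$. Consequently,
$$\min\Psi_{n+1}\ge\min\Psi_1\ge-2LK.\tag{4}$$

*Step 2: the level $v^\star$ is accepted.* By definition of $v^\star$, there is $a^\star\in F_{v^\star}$ such that every $A_{k,a^\star_k}$ is safe. Evaluating (4) at the point mass on $a^\star$ gives
$$L\sum_kw_{n+1,k}\le2LK+\sum_kY_{n+1,k}(a_k^\star).\tag{5}$$
Both $\pi_t$ and $w_{t,k}$ are determined by $Z_1,\dots,Z_{t-1}$. Every $h_a$ with $a_k=a_k^\star$ lies in the safe region $A_{k,a_k^\star}$. Hence
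$$\mathbb E[y_{t,k}(a_k^\star)\mid Z_1,\dots,Z_{t-1}]\le0,$$
and so $\mathbb E\,Y_{n+1,k}(a_k^\star)\le0$. By (5), $\mathbb E\sum_kw_{n+1,k}\le2K$. Markov's inequality shows that $v^\star$ is accepted with probability at least $1-\delta$.

On this event the returned level is at most $v^\star$, so the returned rule is supported on $\mathcal H_{v^\star}$.

*Step 3: every accepted run controls the Type-I errors.* Fix $v$ and $k$, and drop them from the notation. Let $x_t=\mathbb E_{\pi_t}\ell_k(h_a,Z_t)\in[0,1]$. Then $\bar g_t=x_t-\alpha$, and $V_t\le x_t+\alpha$ because $(\ell-\alpha)^2\le\ell+\alpha$.

By (3), $\xi_t^2\le2\lambda^2V_t\le\lambda\gamma V_t$. Thus
$$\log(1+\xi_t)\ge\xi_t-\xi_t^2\ge\lambda\big[x_t-\alpha-13\gamma(x_t+\alpha)\big].$$
Acceptance implies $\sum_t\log(1+\xi_t)\le\log(2K/\delta)$, and hence
$$(1-13\gamma)\sum_tx_t\le(1+13\gamma)n\alpha+\Delta/\gamma.\tag{6}$$

Let $r_t=R_k(\pi_t)$, the conditional mean of $x_t$ given the past. By convexity of the exponential,
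$$\mathbb E[e^{-\gamma x_t}\mid Z_1,\dots,Z_{t-1}]\le1-(1-e^{-\gamma})r_t\le e^{-\gamma(1-\gamma)r_t}.$$
Apply Markov's inequality to the resulting exponential supermartingale, and take a union bound over $k$ and $v$. With probability at least $1-\delta$, for all $k$ and $v$,
$$(1-\gamma)\sum_tr_t\le\sum_tx_t+\frac{\log(Km/\delta)}{\gamma}\le\sum_tx_t+\frac{2\Delta}{\gamma}.\tag{7}$$
The last step uses $m\le J$ and $\log(2K/\delta)\ge1$.

Since $R_k(\hat h)=\frac1n\sum_tr_t$, inequalities (6) and (7) give
$$(1-14\gamma)R_k(\hat h)\le(1+13\gamma)\alpha+\frac{3\Delta}{n\gamma}.$$
As $1-14\gamma\ge1/2$, we conclude that
$$R_k(\hat h)\le\alpha+54\gamma\alpha+\frac{6\Delta}{n\gamma}\le\alpha+36\sqrt{\frac{\alpha\Delta}{n}}+\frac{180\Delta}{n}.\qquad∎$$

**Proof of Theorem 1.** Part 1 is immediate from Theorem 2. For part 2, work also on the event of Assumption 1. Let $h^\circ$ be certified, through source $i$ for constraint $k$. Then
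$$\hat S_{k,i}(h)\le\hat S_{k,i}(h^\circ)+\tfrac1m\ \Longrightarrow\ S_{k,i}(h)\le S_{k,i}(h^\circ)+3\eta_{k,i}\ \Longrightarrow\ R_k(h)\le\alpha_k.\tag{8}$$
So the smallest region of source $i$ that contains $h^\circ$ is safe. This holds for every $k$.

Let $v^\circ$ be the least $v$ with $h^\circ\in\mathcal H_v$. Then $v^\star\le v^\circ$. Every $h\in\mathcal H_{v^\circ}$ has $\hat\beta_S(h)\le\hat\beta_S(h^\circ)+1/m$, and therefore
$$\beta_T(h)\le\phi_\beta(\beta_S(h^\circ)+3\eta_\beta).\tag{9}$$
Average (9) over $\hat h$ and take the infimum over certified $h^\circ$. ∎

## C Proof of Theorem 3

Write $q(x)$ for the probability that the returned rule raises an alarm at $x$. Let $p=\alpha+2\epsilon\le1/4$. We use two families of instances. In both, the benchmark is unchanged for any tolerances below $\alpha/3$.

**Dependence on $K$ and $\delta$.** Let $\mathcal X=\{0,1\}$, and let $\mathcal H$ consist of the zero classifier and $h(x)=x$. Both alternatives are the point mass at $1$, and all source nulls are $\mathrm{Ber}(\alpha)$.

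Under $P_0$ the $K$ target nulls are independent $\mathrm{Ber}(\alpha)$, and $\beta^\star=0$. Under $P_k$ the $k$-th is changed to $\mathrm{Ber}(p)$. The zero classifier is certified in every case.

Let $E=\{q(1)\ge1-\epsilon\}$. The Type-II requirement gives $P_0(E)\ge1-\delta$. On $E$, the $k$-th Type-I error under $P_k$ is at least $p(1-\epsilon)>\alpha+\epsilon$. Hence $P_k(E)\le\delta$.

Put $\chi=\chi^2(\mathrm{Ber}(p)\|\mathrm{Ber}(\alpha))\le5\epsilon^2/\alpha$. The $K$ likelihood ratios are independent under $P_0$, so
$$\chi^2\Big(\tfrac1K\sum_kP_k\,\Big\|\,P_0\Big)=\frac{(1+\chi)^n-1}{K}.$$
The total variation distance between these two laws is at least $3/4$, so this divergence is at least $1$. Thus $n\chi\ge\log(K+1)$.

The Bretagnolle–Huber inequality also gives $2\delta\ge\frac12e^{-n\chi}$. Hence $n\chi\ge\frac13\log(1/\delta)$.

**Dependence on $N$.** Let $\mathcal X=\{\circ\}\cup\{-1,1\}^N$, and let $\mathcal H=\{h_1,\dots,h_N\}$, where $h_i(x)=\mathbf 1\{x_i=1\}$ on the cube and $h_i(\circ)=0$. Both alternatives equal the uniform law $U$ on the cube. For $k\ge2$, all nulls are the point mass at $\circ$.

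Source $i$ of null 1 is the point mass at the vector whose only negative coordinate is $i$. With $\theta=2\epsilon/p$, let target null 1 under $Q_i$ have density $2p(1-\theta x_i)$ with respect to $U$, and its remaining mass at $\circ$. Let $Q_0$ be the same model with $\theta=0$.

Under $Q_i$ we have $R_1(h_i)=\alpha$. So $h_i$ is certified through source $i$, and $\beta^\star=1/2$. A successful rule therefore satisfies $\mathbb E_Uq\ge1/2-\epsilon$ and
$$p-\epsilon\ge R_1(q)\ge2p\,\mathbb E_Uq-4\epsilon\,\mathbb E_U[q\,x_i].$$
These force the event $E_i=\{\mathbb E_U[q\,x_i]\ge1/8\}$.

By Bessel's inequality, $\sum_i\mathbb E_U[q\,x_i]^2\le\mathrm{Var}_U(q)\le1/4$. At most $16$ of the events $E_i$ can occur together, so $Q_0(E_i)\le16/N$ for some $i$. The single-observation $\chi^2$ divergence of $Q_i$ from $Q_0$ is $2p\theta^2\le8\epsilon^2/\alpha$. By Cauchy–Schwarz,
$$(7/8)^2\le Q_i(E_i)^2\le\frac{16}{N}e^{8n\epsilon^2/\alpha}.$$
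Hence $8n\epsilon^2/\alpha\ge\log(N/21)$. Since $\log(1/\delta)\ge\log8$, the three bounds together prove the theorem. ∎

## D Proof of Theorem 4

Condition on source estimates for which the bounds of Assumption 1 hold. In each run, $\bar h_I$ depends only on blocks processed before $I$, so it is independent of the block of $I$.

Apply Hoeffding's inequality and a union bound over $m$ levels, $K$ constraints and fewer than $2T$ windows. With probability at least $1-4KmTe^{-2b}\ge1-\delta$, every empirical error computed in Step 2 is within $|I|^{-1/2}$ of $R_k(\bar h_I)$. We work on this event.

Suppose $k$ is cut at $I$. Then it was not cut at any smaller window inside $I$, so $u_k$ and $w_k$ were constant during the rounds of $I$. Let $s_{t,k}=u_k-\hat S_k(h_t)>0$ for $t\in I$. By convexity, the cut lowers $u_k$ by at least
$$\bar s_k=\frac1{|I|}\sum_{t\in I}s_{t,k}.$$
Thus $u$ only decreases and $w$ only increases during a run, and so $\Gamma(u,w)$ is nondecreasing.

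**Step 1: accepted runs control the Type-I errors.** In an accepted run $w_k\le4K$. So constraint $k$ is cut at most
$$M=6(D+1)\log(2m)\log(4K)\ \ge\ \frac{\log(4K)}{\log(1+\kappa)}$$
times. Call a window *clean* if $k$ was cut neither at it nor inside it. A clean window passed its test, so $R_k(\bar h_I)\le\alpha_k+2|I|^{-1/2}$.

Partition $\{1,\dots,T\}$ into maximal clean windows and at most $M$ unclean singletons. At most $M$ windows of each length are unclean. A maximal clean window either is the whole interval or has an unclean parent. Hence at most $\min\{2M,T2^{-j}\}$ of them have length $2^j$.

By convexity of $R_k$, the output $\hat h$ of the run satisfies
$$T\big(R_k(\hat h)-\alpha_k\big)\le M+\sum_{j=0}^D2\cdot2^{j/2}\min\{2M,T2^{-j}\}\le M+20\sqrt{MT}.$$
Since errors are at most $1$, this gives $R_k(\hat h)\le\alpha_k+21\sqrt{M/T}$. Maximality of $D$ implies $T>n/(2b(D+2))$, and the stated bound follows.

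**Step 2: cuts increase $\Gamma$.** Let $h^\circ$ be certified, define $v^\circ$ as in Appendix B, and consider a run with $v\ge v^\circ$.

A cut of $k$ at $I$ implies $R_k(\bar h_I)>\alpha_k$. By (8), it therefore sets $u_k>\hat S_k(h^\circ)+1/m$. Writing $W=\sum_kw_k$, at all times we have
$$0\le\Gamma(u,w)\le B(h^\circ;u,w)\le W\log(2m).\tag{10}$$

Let $\Gamma_I^-$ be the value of $\Gamma$ at the first round of $I$, and $\Gamma_I^+$ its value just after $I$ is processed. We claim that
$$\Gamma_I^+-\Gamma_I^-\ge\log2\sum_{k\text{ cut at }I}w_k-\frac1T,\tag{11}$$
where the weights are those before the cut.

Fix $t\in I$. Let $(u,w)$ be the state in which $h_t$ was computed, and $(u^+,w^+)$ the state just after $I$ is processed. Put $d=u-u^+\ge0$ and $s_k=u_k-\hat S_k(h_t)$. Take any $h'\in\mathcal H_v$ with $s'_k=u_k^+-\hat S_k(h')>0$ for all $k$.

The midpoint $\tilde h=(h_t+h')/2$ lies in $\mathcal H_v$, and
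$$u_k-\hat S_k(\tilde h)\ge\frac{s_k+d_k+s_k'}{2}\ge\sqrt{(s_k+d_k)s_k'}.$$
It follows that
$$2\Gamma(u,w)\le2B(\tilde h;u,w)\le B(h_t;u,w)-\sum_kw_k\log\Big(1+\frac{d_k}{s_k}\Big)+B(h';u^+,w).$$
Now use $B(h_t;u,w)\le\Gamma(u,w)+1/T$, $w\le w^+$ and $\Gamma(u,w)\ge\Gamma_I^-$, and minimize over $h'$. Dropping the nonnegative terms of constraints not cut at $I$, we obtain
$$\Gamma_I^+\ge\Gamma_I^-+\sum_{k\text{ cut at }I}w_k\log\Big(1+\frac{\bar s_k}{s_{t,k}}\Big)-\frac1T.$$
Average over $t\in I$. The function $x\mapsto\log(1+\bar s_k/x)$ is convex, so by Jensen's inequality each logarithm averages to at least $\log2$. This proves (11).

**Step 3: every $v\ge v^\circ$ is accepted.** At any point of the run, sum (11) over the windows processed so far. Windows of equal length are disjoint and $\Gamma$ is nondecreasing. So each of the $D+1$ lengths contributes at most the current value of $\Gamma$ to the left side.

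Each cut raises $W$ by $\kappa w_k$, and there are fewer than $2T$ windows. With (10), this gives
$$\frac{\log2}{\kappa}(W-K)-2\le(D+1)W\log(2m).$$
By the choice of $\kappa$, we get $W-K\le W/2+1$, that is, $W\le2K+2\le4K$. Together with (10), this shows that the run is never rejected.

The rejected endpoint of the bisection therefore stays below $v^\circ$, and the returned level is at most $v^\circ$. The output lies in the convex set $\mathcal H_{v^\circ}$, so (9) applies to it. Taking the infimum over $h^\circ$ gives $\beta_T(\hat h)\le\beta^\star$.

Finally, there are at most $1+\lceil\log_2m\rceil$ runs, and each solves at most $T\le n$ convex programs. ∎
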